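\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gl}{\underline{G}}
\newcommand{\Gu}{\overline{G}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Interpolation with coupled translation invariant kernels near the critical density}
\author{Claude}
\date{Autonomous unpublished manuscript}

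\begin{document}
\maketitle

\begin{abstract}
We determine how many centers are needed for interpolation with a separable matrix-valued kernel whose scalar factors are translation invariant with spectral densities and whose matrices are positive semi-definite. The kernel may be coupled. In the limit of large cubes, the smallest attainable power-function is given by an explicit integral, up to a factor $1+\eps$ in the number of centers and a constant which depends only on $\eps$ and the matrices. The same construction yields a density theorem for vector-valued functions with bounded spectrum whose Fourier transform lies in a prescribed measurable field of subspaces. Up to an arbitrarily small loss, we characterize the densities at which such functions can be stably sampled or interpolated, with shared centers or with separate centers for different outputs. As applications we obtain the sharp oversampling factor caused by coupling, and the exact exponential rate for separable kernels built from anisotropic Gaussians.
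\end{abstract}

\section{Introduction}

When a function with $m$ outputs is approximated by a matrix-valued kernel, one evaluation returns all $m$ components, so the natural measure of cost is the number of centers. The most common models are the separable kernels $k=\sum_{i=1}^p k_iQ_i$ with scalar-valued kernels $k_i$ and positive semi-definite matrices $Q_i$, see \cite{ARL}. Wittwar, Santin and Haasdonk \cite{WSH} call such a decomposition uncoupled if $\rank\sum_iQ_i=\sum_i\rank Q_i$. In this case they express the power-function of $k$ through those of the $k_i$. For coupled kernels their expression is only a lower bound, and they show by an example that no matching upper bound exists. This leaves open how many centers a coupled kernel needs, and how many it saves over a componentwise approach.

Bounds for separable kernels in terms of the fill distance are given in \cite{AGLL}. For scalar-valued kernels, well chosen centers are now known to be essentially as good as arbitrary linear measurements \cite{KPUU,NPU,NU}. These scalar results apply to matrix-valued kernels if a pair of a point and a direction is regarded as one point. However, they then count scalar data, and determine the number of centers only up to a factor $m$. For Gaussian kernels this factor changes the exponent of the error.

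We remove this factor for translation invariant kernels. Suppose that a subspace $W(\xi)\subset\C^m$ is active at each frequency $\xi\in\R^d$. We show that the role of the Nyquist density is played by the slope
\[
 \mu(W)=\sup_{\{0\}\ne U\subset\C^m}\frac1{\dim U}\int_{\R^d}\dim\big(W(\xi)\cap U\big)\,d\xi .
\]
For a separable kernel, let $W_\tau(\xi)$ be the sum of the ranges of those $Q_i$ for which the spectral density of $k_i$ exceeds $\tau$ at $\xi$. Theorem \ref{thm:main} states that on large cubes, with $D$ centers per unit volume, the optimal squared power-function is of the order
\[
 \int_0^\infty\big(\mu(W_\tau)-D\big)_+\,d\tau ,
\]
where the upper bound uses $(1+\eps)D$ centers per unit volume. The error is measured at the worst point and in the worst direction. The constants depend neither on $d$ nor on the scalar-valued kernels. On the torus we prove the same for a fixed number of centers, under a restriction on the size of the dominant frequencies.

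Our second result, Theorem \ref{thm:density}, concerns stable sampling and interpolation. In the scalar case, Landau's necessary densities \cite{Landau} are attainable up to an arbitrarily small loss, see \cite{OU,MM,BvV}. For several inputs and outputs, Venkataramani and Bresler \cite{VB} found necessary conditions on the densities of the individual outputs. As noted in \cite{TV}, they did not decide whether these are attainable. Constructions for particular models are given in \cite{Papoulis,TV,Corr}. For every measurable field $W$ with bounded spectrum we prove that the conditions are attainable up to an arbitrarily small loss. We also find the corresponding conditions when several outputs have to share their centers.

The centers we construct consist mostly of a few shifted copies of a lattice, as in multicoset sampling \cite{FB}. The lattice is found by averaging, following Siegel \cite{Siegel} and Nazarov \cite{Nazarov}. The number of shifts is controlled by a stationarity argument of a kind known for secant varieties \cite{Adl,BC}. A small set of exceptional frequencies remains, which is treated with the scalar methods of \cite{NOU,FS} and \cite{NU}.

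Section \ref{sec:prelim} introduces the notation and proves a lower bound. Section \ref{sec:density} contains the construction and the density theorem. We turn to the power-function in Section \ref{sec:power} and compute three examples in Section \ref{sec:examples}. Three auxiliary lemmas which follow known arguments are proved in the appendix.

\section{Translation invariant matrix-valued kernels}\label{sec:prelim}

We write $e(t)=e^{2\pi it}$ and $\T^d=\R^d/\Z^d$. The Lebesgue measure of a set is $|E|$, its cardinality is $\#X$, and $\|\cdot\|$ denotes the Euclidean or the spectral norm. All subspaces are complex, and $R(A)$ is the range of $A$. Passing to complex scalars does not change the power-function of a real kernel.

\begin{definition}[Spectral density and power-function]
A kernel $k$ has the \emph{spectral density} $M$ if $M:\R^d\to\C^{m\times m}$ is integrable with positive semi-definite values and $k(x,y)=\int e(\xi\cdot(x-y))M(\xi)\,d\xi$. For a finite set $X$ let
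\[
 P_X^k(x):=k(x,x)-k(x,X)k(X,X)^+k(X,x).
\]
With $\Omega_t:=[0,t]^d$, the \emph{optimal squared power-function} at density $D$ is
\[
 G_t(k,D):=\inf\Big\{\sup_{x\in\Omega_t}\|P^k_X(x)\| \;\Big|\; X\subset\Omega_t,\ \#X\le Dt^d\Big\}.
\]
We put $\Gl(k,D):=\inf_{t>0}G_t(k,D)$ and $\Gu(k,D):=\limsup_{t\to\infty}G_t(k,D)$.
\end{definition}

The number $\alpha^*P^k_X(x)\alpha$ is the square of the directional power-function of \cite{WSH}. Thus $\|P_X^k(x)\|^{1/2}$ is the worst interpolation error at $x$ on the unit ball of the reproducing kernel Hilbert space. The limit $t\to\infty$ can also be read as stationary interpolation on the unit cube, where the width of the kernel is proportional to the mean spacing of the centers. Expanding the square shows that
\begin{equation}\label{eq:min}
 \alpha^*P^k_X(x)\alpha=\min_{(\alpha_y)}\int a(\xi)^*M(\xi)a(\xi)\,d\xi,\qquad
 a(\xi)=e(-\xi\cdot x)\alpha-\sum_{y\in X}e(-\xi\cdot y)\alpha_y .
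\end{equation}
Hence $P_X^k(x)$ is monotone and superadditive in $M$. Superadditivity is the lower bound of \cite[Section 3.1]{WSH}.

\begin{definition}[Subspace field and slope]
A \emph{subspace field} is a measurable map $W$ from $\R^d$ to the subspaces of $\C^m$ whose \emph{spectrum} $S:=\{\xi\mid W(\xi)\neq\{0\}\}$ has finite measure. We set
\[
 h_W(U):=\int\dim(W(\xi)\cap U)\,d\xi,\qquad \mu(W):=\sup_{U\ne\{0\}}\frac{h_W(U)}{\dim U},
\]
and call $\mu(W)$ the \emph{slope} of $W$. The space $PW_W$ consists of all $f\in L^2(\R^d,\C^m)$ with $\hat f(\xi)\in W(\xi)$ almost everywhere. Its reproducing kernel $k_W$ has the orthogonal projection onto $W(\xi)$ as spectral density.
\end{definition}

\begin{lemma}[Counting bound]\label{lem:lower}
If $\#X\le Dt^d$, then $t^{-d}\int_{\Omega_t}\tr P_X^{k_W}(x)\,dx\ge(\mu(W)-D)_+$.
\end{lemma}

\begin{proof}
Fix $U\ne\{0\}$. The functions $k_{W\cap U}(\cdot,y)\alpha$ with $y\in X$ span a space of dimension at most $\#X\dim U$. Let $(v_n)$ be an $L^2$-orthonormal basis of this space. By monotonicity,
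\[
 \tr P_X^{k_W}(x)\ge\tr P_X^{k_{W\cap U}}(x)=h_W(U)-\sum_n\|v_n(x)\|^2 .
\]
The mean of the left side over $\Omega_t$ is therefore at least $(h_W(U)-D\dim U)_+$. Divide this bound by $\dim U\ge1$ and take the supremum.
\end{proof}

\section{Critical densities}\label{sec:density}

We allow different parts of the output to be observed at different points. A \emph{sensor} is a surjective linear map $B_j:\C^m\to\C^{m_j}$. For a list $B_1,\dots,B_J$ of sensors, in which repetitions are allowed, we put
\[
 b(U):=\sum_{j=1}^J\dim B_jU,\qquad \beta:=b(\C^m).
\]
Ordinary interpolation with shared centers corresponds to the single sensor $I_m$.

\subsection{Generic centers for finitely many frequencies}

Let $F\subset\R^d$ be finite and $h_F(U):=\sum_{\xi\in F}\dim(W(\xi)\cap U)$. For an array of points $Y=(y_{aj})$ with $N$ rows and $J$ columns, define
\[
 A_F(Y):\bigoplus_{\xi\in F}W(\xi)\to\C^{N\beta},\qquad
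 (w_\xi)\mapsto\Big(\sum_{\xi\in F}e(\xi\cdot y_{aj})B_jw_\xi\Big)_{a,j}.
\]
The next lemma says that for most $N$ the only obstructions to injectivity come from constant subspaces of $\C^m$. No arithmetic condition on $F$ is needed.

\begin{lemma}[Generic rank]\label{lem:generic}
For all but at most $\beta$ integers $N\ge0$ we have
\begin{equation}\label{eq:generic}
 \dim\ker A_F(Y)=\max_{U\subset\C^m}\big(h_F(U)-Nb(U)\big)\quad\text{for almost every }Y.
\end{equation}
Consequently, for every $N$ and almost every $Y$ the map $A_F(Y)$ is
\begin{itemize}
\item[i)] injective, if $N\ge\beta$ and $h_F(U)\le(N-\beta)b(U)$ for all $U$,
\item[ii)] surjective, if $h_F(\C^m)-h_F(U)\ge(N+\beta)(\beta-b(U))$ for all $U$.
\end{itemize}
\end{lemma}

\begin{proof}
Identify $(w_\xi)$ with the function $f(y)=\sum_\xi e(\xi\cdot y)w_\xi$. These functions form a translation invariant space $V$. Those with values in $U$ form a subspace $V_U$ of dimension $h_F(U)$. Write $V(Y):=\ker A_F(Y)$. Restricting $A_F(Y)$ to $V_U$ gives ``$\ge$'' in \eqref{eq:generic}.

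For a further point $y$ let
\[
 Z_j(y;Y):=\{B_jf(y)\mid f\in V(Y)\}.
\]
Its dimension is the difference of the ranks of two real analytic matrix functions. So it has a constant value $r_j(N)$ for almost every $(y,Y)$. The integers $r_j(N)\le m_j$ are non-increasing in $N$. Hence, for all but at most $\beta$ values of $N$, we have $r_j(N)=r_j(N+1)$ for every $j$. Fix such an $N$.

Let $Y_1,Y_2,\dots$ denote rows. Adding a row can only shrink $Z_j$, and the dimension does not change. Thus, almost everywhere,
\[
 Z_j(y;Y_1,\dots,Y_N)=Z_j(y;Y_1,\dots,Y_{N+1})=Z_j(y;Y_2,\dots,Y_{N+1}).
\]
After $N$ such steps all rows are exchanged. By Fubini's theorem, $Z_j(y;Y)$ agrees almost everywhere with a function of $y$ alone. Since $Z_j(y;Y)$ is unchanged when $y$ and all points of $Y$ are translated by the same vector, this function is almost everywhere equal to a constant subspace $Z_j$.

Put $U:=\bigcap_jB_j^{-1}Z_j$. For almost every $Y$, each $f\in V(Y)$ satisfies $f(y)\in U$ for almost every $y$, and so $V(Y)\subset V_U$. In particular $B_jU=Z_j$. Now fix a position $(a,j)$ and let $Y'$ arise from $Y$ by replacing $y_{aj}$ with a new point. For almost every choice we have $V(Y')\subset V_U$ and $Z_j(y_{aj};Y')=Z_j$. So $V_U$ contains functions with any prescribed datum from $B_jU$ at position $(a,j)$ and with zero data at all other positions. Therefore $A_F(Y)$ has rank $Nb(U)$ on $V_U$, and $\dim V(Y)=h_F(U)-Nb(U)$. This proves \eqref{eq:generic}.

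For i), apply \eqref{eq:generic} to a non-exceptional number of rows in $[N-\beta,N]$. The maximum is zero, and further rows preserve injectivity. For ii), apply it to a non-exceptional number in $[N,N+\beta]$. The maximum is attained at $U=\C^m$, so the map is surjective, and deleting rows preserves this.
\end{proof}

\subsection{Shifted lattices}

A lattice $L\subset\R^d$ of density $v$ has a dual lattice $L^*$ whose fundamental cell has volume $v$. If $\hat f$ is integrable, then
\begin{equation}\label{eq:poisson}
 f(x+y)=\int_{\R^d/L^*}e(\xi\cdot x)\sum_{\zeta\in\xi+L^*}e(\zeta\cdot y)\hat f(\zeta)\,d\xi,\qquad x\in L .
\end{equation}
Sampling $PW_W$ on shifted copies of $L$ thus splits into independent problems on the \emph{fibers} $F(\xi):=(\xi+L^*)\cap S$. We choose $L$ so that most fibers have the same composition as the whole field.

\begin{lemma}[Averaging over lattices]\label{lem:lattice}
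Let $\psi\ge0$ be continuous and integrable on $\R^d$, and let $v_0>0$. There is a lattice $L$ of density $v\in[v_0/2,v_0]$ with $\sum_{x\in L\setminus\{0\}}\psi(x)\le2v_0\int\psi$.
\end{lemma}

\begin{proof}
For $d\ge2$, Siegel's mean value theorem \cite{Siegel} states that the mean of the sum over all lattices of density $v_0$ equals $v_0\int\psi$. For $d=1$ take $L=a\Z$ with $a$ uniform in $[1/v_0,2/v_0]$. The mean is $v_0\int\psi(x)\sum_jj^{-1}dx$, where $j\ge1$ runs through $[v_0|x|/2,v_0|x|]$. This inner sum is at most $2$.
\end{proof}

\begin{lemma}[Periodic centers]\label{lem:design}
Let $W$ be a subspace field, $u>0$ and $\eps,\delta\in(0,1)$. Assume one of the following.
\begin{itemize}
\item[a)] $\bigcap_j\ker B_j=\{0\}$, and $h_W(U)\le u\,b(U)$ for all $U$.
\item[b)] $h_W(\C^m)-h_W(U)\ge u(\beta-b(U))$ for all $U$.
\end{itemize}
Then there are a lattice $L$ of density $v$, an array $Y$ with $N$ rows whose points are distinct modulo $L$, a number $\sigma>0$ and a measurable $L^*$-periodic set $E$ with these properties:
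\begin{itemize}
\item[i)] $|vN-u|\le\eps u$.
\item[ii)] $E$ fills at most the fraction $\delta$ of a fundamental cell, and $|E\cap S|\le\delta u$.
\item[iii)] For $\xi\notin E$ the fiber $F(\xi)$ is finite, and $A=A_{F(\xi)}(Y)$ satisfies $A^*A\succeq\sigma^2I$ in case a) and $AA^*\succeq\sigma^2I$ in case b).
\end{itemize}
If a) holds for the single sensor $I_m$ and $W$ takes its values in a finite set $\cW$, then $N$ and $1/\sigma$ can be bounded in terms of $\cW$, $\eps$ and $\delta$ alone.
\end{lemma}

\begin{proof}
A dilation does not change the matrices $A$, so we may assume $u=1$. Put $\eta:=\eps/4$ and $H:=h_W(\C^m)$.

\emph{Step 1: finitely many test functions.} We claim that there are measurable functions $g_1,\dots,g_s$ with $0\le g_i\le g_1=\dim W$ such that for every $U$ there are an index $i$ and a subspace $U'$ with
\begin{equation}\label{eq:test}
 \dim(W\cap U)\le g_i,\qquad \int g_i\le h_W(U')+\eta,\qquad b(U')\le b(U).
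\end{equation}
Given $U'$, let $g(\xi)$ be the maximum of $\dim(W(\xi)\cap U)$ over all $U$ in a closed ball around $U'$ in its Grassmannian. The dimension of an intersection is upper semicontinuous. So $g$ is measurable, and it decreases to $\dim(W\cap U')$ as the ball shrinks. For a small ball we get $\int g\le h_W(U')+\eta$ by dominated convergence, and $b\ge b(U')$ on the ball by lower semicontinuity of the rank. Finitely many such balls cover all Grassmannians, which proves the claim.

\emph{Step 2: the lattice.} Choose $\delta'\in(0,\delta/2]$ with $\sqrt{2\delta'}(H+1)\le\delta$. Then choose $v_0>0$ with $(\beta+1)v_0\le\eta$ and $2v_0smH\le\eta^2\delta'$. Apply Lemma \ref{lem:lattice} to $\psi=\sum_i|\hat g_i|^2$, whose integral is at most $smH$. We give $\R^d/L^*$ its normalized measure. The periodization $\tilde g_i(\xi):=v\sum_{\zeta\in\xi+L^*}g_i(\zeta)$ has the Fourier coefficients $\hat g_i(x)$, $x\in L$. Hence
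\begin{equation}\label{eq:variance}
 \sum_i\Big\|\tilde g_i-\int g_i\Big\|_{L^2(\R^d/L^*)}^2=\sum_{x\in L\setminus\{0\}}\psi(x)\le\eta^2\delta'.
\end{equation}
Outside a periodic set $E_1$ of normalized measure at most $\delta'$ we therefore have $|\tilde g_i-\int g_i|\le\eta$ for all $i$. For $\xi\notin E_1$ and $F=F(\xi)$, this gives
\[
 |v\,h_F(\C^m)-H|\le\eta\qquad\text{and}\qquad v\,h_F(U)\le h_W(U')+2\eta
\]
for every $U$, with $U'$ as in \eqref{eq:test}. In particular $F$ is finite.

In case a) we have $b(U)\ge1$ for $U\ne\{0\}$, and so $v\,h_F(U)\le(1+2\eta)b(U)$ for all $U$. We take $N:=\lceil(1+2\eta)/v\rceil+\beta$. In case b) we get
\[
 v\big(h_F(\C^m)-h_F(U)\big)\ge\beta-b(U)-3\eta\ge(1-3\eta)(\beta-b(U))
\]
if $b(U)<\beta$, and the outer inequality is trivial if $b(U)=\beta$. We take $N:=\lfloor(1-3\eta)/v\rfloor-\beta$. In both cases i) holds, and the corresponding part of Lemma \ref{lem:generic} applies to every fiber outside $E_1$.

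\emph{Step 3: the shifts.} Choose the points of $Y$ independently and uniformly in a fundamental cell of $L$, and choose $\xi$ uniformly in $\R^d/L^*$. Let $\sigma(\xi,Y)^2$ be the smallest eigenvalue of $A^*A$ in case a) and of $AA^*$ in case b), with the value $+\infty$ for an empty matrix. It is almost surely positive on $\{\xi\notin E_1\}$. Hence there is a $\sigma>0$ with
\begin{equation}\label{eq:smallball}
 \mathbb P\big(\xi\notin E_1,\ \sigma(\xi,Y)<\sigma\big)\le\delta'/2 .
\end{equation}
By Markov's inequality we can fix $Y$, with distinct points, such that $E_2:=\{\xi\notin E_1\mid\sigma(\xi,Y)<\sigma\}$ has normalized measure at most $\delta'$. Put $E:=E_1\cup E_2$. Then iii) holds. Moreover $|E\cap S|$ is at most the mean of $1_E\tilde g_1$. By \eqref{eq:variance} and the Cauchy--Schwarz inequality this mean is at most $\sqrt{2\delta'}(H+1)$, which proves ii).

\emph{Step 4: uniform constants.} Under the additional assumption we have $H\le m$. In Step 1 we can use the functions $\dim(W\cap U)$ themselves, of which there are at most $(m+1)^{\#\cW}$. So $\delta'$ and $v_0$ can be chosen in terms of $\cW,\eps,\delta$, and $N$ is bounded because $v\ge v_0/2$.

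Fix an orthonormal basis of each member of $\cW$, and let $\xi\notin E_1$ have a nonempty fiber. The matrix $A$ has $Nm$ rows and at most $Nm$ columns. Multiply the rows belonging to a point $y$ by $e(-\xi\cdot y)$. Every entry is then a coordinate of a basis vector times a character $e(l\cdot y)$ with $l\in L^*$. By Lemma \ref{lem:generic}, some maximal minor $\Delta(Y)$ is a nonzero trigonometric polynomial on $(\R^d/L)^N$. Each of its coefficients is a sum of coefficients of terms in the Leibniz formula. So it belongs to a finite set determined by $\cW$ and $N$.

It follows that there are $c_1,C_1>0$, depending only on $\cW$ and $N$, such that $|\Delta|\le C_1$ and all nonzero coefficients have modulus at least $c_1$. Jensen's formula, applied in one variable after the other, bounds the mean of $\log|\Delta|$ from below by the logarithm of the modulus of the lexicographically leading coefficient. Markov's inequality for $\log(C_1/|\Delta|)$ now gives
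\[
 \mathbb P(|\Delta|<\lambda)\le\frac{\log(C_1/c_1)}{\log(C_1/\lambda)},\qquad0<\lambda<C_1 .
\]
Finally $|\Delta(Y)|\le\sigma(\xi,Y)(Nm)^{Nm}$, by the Cauchy--Binet formula and $\|A\|\le Nm$. So \eqref{eq:smallball} holds with a $\sigma$ which depends only on $\cW$, $N$ and $\delta'$.
\end{proof}

\subsection{The density theorem}

The Beurling densities $D^+(X)$ and $D^-(X)$ are the limits, as $t\to\infty$, of the largest and the smallest number of points of $X$ in a translate of $\Omega_t$, divided by $t^d$.

\begin{definition}[Sampling and interpolating families]
Let $W$ have bounded spectrum and let $D^+(X_j)<\infty$ for $j=1,\dots,J$. By the Plancherel--P\'olya inequality, the map
\[
 PW_W\to\bigoplus_j\ell^2(X_j,\C^{m_j}),\qquad f\mapsto\big(B_jf|_{X_j}\big)_j
\]
is bounded. The family $(X_j)$ is \emph{sampling} if this map is bounded from below, and \emph{interpolating} if it is surjective.
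\end{definition}

\begin{theorem}[Attainable densities]\label{thm:density}
Let $W$ be a subspace field with bounded spectrum, let $B_1,\dots,B_J$ be sensors with $\bigcap_j\ker B_j=\{0\}$, and let $D_1,\dots,D_J\ge0$.
\begin{itemize}
\item[i)] Sampling families with $D^+(X_j)\le D_j+\eps$ exist for every $\eps>0$ if and only if
\[
 h_W(U)\le\sum_jD_j\dim B_jU\qquad\text{for all subspaces }U\subset\C^m.
\]
\item[ii)] Interpolating families with $D^-(X_j)\ge D_j-\eps$ exist for every $\eps>0$ if and only if
\[
 h_W(\C^m)-h_W(U)\ge\sum_jD_j(m_j-\dim B_jU)\qquad\text{for all subspaces }U\subset\C^m.
\]
\end{itemize}
In particular, the infimum of the densities of sampling sets with shared centers is $\mu(W)$.
\end{theorem}

\begin{proof}
``$\Rightarrow$'' For i), a sampling family also samples $PW_{W\cap U}$. On this space each point of $X_j$ provides $\dim B_jU$ scalar functionals, and their representers form a frame. Lemma \ref{lem:landau} gives $h_W(U)\le\sum_jD^+(X_j)\dim B_jU$.

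For ii), let $W'(\xi)$ be the orthogonal projection of $W(\xi)$ onto $U^\perp$, so that $h_{W'}(\C^m)=h_W(\C^m)-h_W(U)$. Consider the functionals $\gamma^*B_jf(x)$, where $x\in X_j$ and $\gamma$ runs through an orthonormal basis of $(B_jU)^\perp$. They depend only on the projection of $f$ onto $U^\perp$, which lies in $PW_{W'}$. Hence they map $PW_{W'}$ boundedly onto $\ell^2$, and their representers form a Riesz sequence. Lemma \ref{lem:landau} gives $\sum_jD^-(X_j)(m_j-\dim B_jU)\le h_{W'}(\C^m)$.

``$\Leftarrow$'' It suffices to construct families whose loss in density tends to zero with $\eps\in(0,1)$. We use Lemma \ref{lem:design} with $u=\delta=\eps$ for a list which contains $n_j$ copies of $B_j$. Let $X_j^0$ be the union of the sets $L+y$ over the points $y$ of $Y$ which belong to copies of $B_j$. Its density is $vNn_j$.

For i) take $n_j:=\lfloor D_j/\eps\rfloor+1$, so that condition a) holds. Split $f\in PW_W$ as $f'+f''$, where $\widehat{f''}=1_E\hat f$. By \eqref{eq:poisson} and Parseval's identity,
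\[
 \sum_j\sum_{x\in X_j^0}\|B_jf(x)\|^2
 =v\int_{\R^d/L^*}\big\|A_{F(\xi)}(Y)(\hat f(\zeta))_{\zeta\in F(\xi)}\big\|^2d\xi
 \ge v\sigma^2\|f'\|_{L^2}^2 .
\]
Lemma \ref{lem:small} gives a set $X'$ with $D^+(X')\le C_0\eps^2$ which samples all functions with spectrum in $E\cap S$. Thus
\[
 \|f''\|_{L^2}\le C\|f''|_{X'}\|_{\ell^2}\le C\|f|_{X'}\|_{\ell^2}+C'\|f'\|_{L^2}.
\]
The sensors have no common null vector, so the sets $X_j:=X_j^0\cup X'$ form a sampling family. Their upper densities are at most $(1+\eps)(D_j+\eps)+C_0\eps^2$.

For ii) take $n_j:=\lfloor D_j/\eps\rfloor$, so that condition b) holds. If all $n_j$ vanish, empty sets suffice. Otherwise, Lemma \ref{lem:small} gives $L'\subset L$ with $D^+(L')\le C_0\eps v$ such that the functions $\xi\mapsto e(-\xi\cdot x)$, $x\in L'$, form a frame of $L^2(E/L^*)$. Let $X_j$ arise from $X_j^0$ by deleting $L'+y$ from each copy $L+y$. Let square summable data on the $X_j$ be given. By the frame property we can extend them to square summable data $c_y(x)$, $x\in L$, on each copy such that $\sum_xc_y(x)e(-\xi\cdot x)$ vanishes on $E$. In view of \eqref{eq:poisson}, it remains to solve
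\[
 A_{F(\xi)}(Y)(\hat f(\zeta))_{\zeta\in F(\xi)}=v^{-1}\Big(\sum_{x\in L}c_y(x)e(-\xi\cdot x)\Big)_y .
\]
We take zero for $\xi\in E$ and apply the pseudo inverse, of norm at most $1/\sigma$, for $\xi\notin E$. This defines an interpolant $f\in PW_W$. Finally $D^-(X_j)\ge(1-C_0\eps)vNn_j$, and the right side tends to $D_j$ as $\eps\to0$.
\end{proof}

\begin{remark}
If the $B_j$ are the coordinate functionals, it suffices to test coordinate subspaces. Indeed, passing to the smallest coordinate subspace containing $U$ preserves each $\dim B_jU$ and does not decrease $h_W(U)$. For a channel which maps its inputs isomorphically onto $PW_W$, one then obtains the density conditions of \cite{VB}. For general sensors the conditions resemble the dimension conditions of the Brascamp--Lieb inequalities \cite{BCCT}.
\end{remark}

\section{The optimal power-function}\label{sec:power}

We begin with an upper bound which does not require separability. The spectrum of $W$ may now be unbounded.

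\begin{theorem}[Upper bound]\label{thm:upper}
Let $k$ have the spectral density $M_0+M_1$ with $M_0,M_1\succeq0$. Let $W$ be a subspace field with $R(M_0(\xi))\subset W(\xi)$, and let $D>0$ satisfy $\mu(W)\le D$. Then for every $\eps\in(0,1)$,
\[
 \Gu(k,(1+\eps)D)\le C\int\tr M_1(\xi)\,d\xi .
\]
The constant $C$ depends only on $\eps$ and the field $\xi\mapsto W(D^{1/d}\xi)$. If $W$ takes its values in a finite set $\cW$, it depends only on $\eps$ and $\cW$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:design} a) to the single sensor $I_m$ with $u=D$, with $\eps/2$ in place of $\eps$, and with $\delta:=\eps/(20m)$. Put $X_0:=L+Y$, $K:=E\cap S$ and $\theta:=(\int\tr M_1)^{1/2}$. In $L^2(\R^d,\C^{2m})$ consider the vectors
\[
 \psi_{x,\alpha}(\xi):=e(-\xi\cdot x)\big(M_0(\xi)^{1/2}\alpha,\;M_1(\xi)^{1/2}\alpha\big),\qquad\|\alpha\|=1 .
\]
Let $\cN(X)$ be the closed span of those with $x\in X$. For finite $X$, formula \eqref{eq:min} says that $\alpha^*P_X^k(x)\alpha=\dist(\psi_{x,\alpha},\cN(X))^2$.

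\emph{Step 1: frequencies outside $K$.} Let $w=(w_0,w_1)$ be a unit vector orthogonal to $\cN(X_0)$. Put $\hat f_i:=M_i^{1/2}w_i$ and $f:=f_0+f_1$. Then $\hat f$ is integrable, $f$ vanishes on $X_0$, and $\int\|\hat f_1\|\le\theta$. By \eqref{eq:poisson},
\[
 \sum_{\zeta\in\xi+L^*}e(\zeta\cdot y)\hat f(\zeta)=0\qquad\text{for all $y\in Y$ and almost every }\xi.
\]
We have $\hat f_0(\zeta)\in W(\zeta)$, and a fiber outside $E$ has at most $Nm$ elements. So for almost every $\xi\notin E$,
\[
 \sum_{\zeta\in\xi+L^*}\|\hat f_0(\zeta)\|\le\frac{N\sqrt m}{\sigma}\sum_{\zeta\in\xi+L^*}\|\hat f_1(\zeta)\| .
\]
Integration gives $|\langle w,1_{K^c}\psi_{x,\alpha}\rangle|\le\int_{K^c}\|\hat f\|\le C_2\theta$ with $C_2:=1+N\sqrt m/\sigma$. Hence
\begin{equation}\label{eq:good}
 \dist\big(1_{K^c}\psi_{x,\alpha},\cN(X_0)\big)\le C_2\theta\qquad\text{for all }x,\alpha.
\end{equation}
Let $\gamma>0$. The vectors $1_{K^c}\psi_{x,\alpha}$ with $x$ in a closed fundamental cell of $L$ form a compact set. So finitely many points of $X_0$ suffice to approximate all of them within $C_2\theta+\gamma$. By periodicity there is an $r_0$ such that, for every $x$, the points of $X_0$ within distance $r_0$ of $x$ suffice.

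\emph{Step 2: frequencies in $K$.} Choose a compact $K'\subset K$ with $\int_{K\setminus K'}\tr(M_0+M_1)\le\gamma^2$. Choose $r>0$ such that the $2r$-neighborhood of $K'$ has measure at most $2\delta D$. Let $\chi$ be smooth, equal to $1$ on $[0,1]^d$, and supported in an open cube of side $a:=2^{1/d}$. The Fourier series of $\chi(x/t)e(\xi\cdot x)$ gives
\[
 e(\xi\cdot x)=\tfrac12\sum_{\nu\in(at)^{-1}\Z^d}\hat\chi\big(t(\nu-\xi)\big)e(\nu\cdot x),\qquad x\in\Omega_t .
\]
The sum of the moduli of the terms with $\|\nu-\xi\|>r$ tends to zero as $t\to\infty$, uniformly in $\xi$. For $\xi\in K'$ we keep only those $\nu$ which lie within distance $r$ of $K'$. For large $t$ there are at most $4\delta Dt^d$ of them. Consequently all $1_K\psi_{x,\alpha}$ with $x\in\Omega_t$ lie within $2\gamma$ of one subspace of dimension at most $4m\delta Dt^d$.

\emph{Step 3: additional centers.} Only $O(t^{d-1})$ of the points used in Step 1 lie outside $\Omega_t$. Project the vectors $\psi_{x,\alpha}$, $x\in\Omega_t$, onto the orthogonal complement of $\cN(X_0\cap\Omega_t)$. By Steps 1 and 2, the projections lie within $C_2\theta+3\gamma$ of a subspace of dimension $n\le4m\delta Dt^d+O(t^{d-1})$. By Lemma \ref{lem:select}, we can add at most $2n$ points of $\Omega_t$ to $X_0\cap\Omega_t$ and obtain a set $X$ with
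\[
 \sup_{x\in\Omega_t}\|P^k_X(x)\|\le4(C_2\theta+3\gamma)^2,\qquad
 \#X\le\big(1+\tfrac\eps2+\tfrac{2\eps}5\big)Dt^d+O(t^{d-1}).
\]
Let $t\to\infty$ and then $\gamma\to0$. The dependence of $C=4C_2^2$ on the data follows from Lemma \ref{lem:design} and the dilation at the start of its proof.
\end{proof}

\subsection{Separable kernels}

From now on let $k=\sum_{i=1}^pk_iQ_i$, where the matrices $Q_i\succeq0$ are nonzero and the scalar-valued kernel $k_i$ has the spectral density $\phi_i$. For $I\subset\{1,\dots,p\}$ write $Q_I:=\sum_{i\in I}Q_i$. We define
\begin{equation}\label{eq:T}
 I_\tau(\xi):=\{i\mid\phi_i(\xi)>\tau\},\quad W_\tau(\xi):=R\big(Q_{I_\tau(\xi)}\big),\quad
 T_k(D):=\int_0^\infty\big(\mu(W_\tau)-D\big)_+d\tau .
\end{equation}
The function $\tau\mapsto\mu(W_\tau)$ is non-increasing. Moreover
\begin{equation}\label{eq:levels}
 \max_i|\{\phi_i>\tau\}|\le\mu(W_\tau)\le\sum_i|\{\phi_i>\tau\}| ,
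\end{equation}
where the first inequality follows by testing $U=R(Q_i)$. In particular $T_k(D)$ is finite.

\begin{theorem}[Optimal power-function of separable kernels]\label{thm:main}
Let $k$ be as above and $\eps\in(0,1)$. For all $D>0$,
\[
 \Gl(k,D)\ge c\,T_k(D)\qquad\text{and}\qquad\Gu(k,(1+\eps)D)\le C\,T_k(D).
\]
Here $c>0$ depends only on $Q_1,\dots,Q_p$, and $C$ depends only on $Q_1,\dots,Q_p$ and $\eps$.
\end{theorem}

\begin{proof}
Let $\lambda$ be the smallest positive number which is an eigenvalue of some $Q_I$. The spectral density of $k$ is $\int_0^\infty Q_{I_\tau(\xi)}d\tau$, and $Q_{I_\tau(\xi)}$ dominates $\lambda$ times the projection onto $W_\tau(\xi)$. By \eqref{eq:min},
\[
 P_X^k(x)\succeq\lambda\int_0^\infty P_X^{k_{W_\tau}}(x)\,d\tau .
\]
Take the trace, average over $\Omega_t$ and use Lemma \ref{lem:lower}. This gives the lower bound with $c=\lambda/m$.

For the upper bound put $\eta:=\eps/3$ and $\tau:=T_k(D)/(\eta D)$. By monotonicity, $\tau(\mu(W_\tau)-D)\le T_k(D)$. So $\mu(W_\tau)\le(1+\eta)D$ if $\tau>0$. If $\tau=0$, then $\mu(W_s)\le D$ for all $s>0$, and $\mu(W_0)\le D$ by monotone convergence. Let $M_0:=\sum_i\phi_i1_{\{\phi_i>\tau\}}Q_i$, and let $M_1$ be the rest of the spectral density. By \eqref{eq:levels},
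\[
 \int\min(\phi_i,\tau)\le\int_0^\tau\mu(W_s)\,ds\le T_k(D)+\tau D=(1+1/\eta)T_k(D).
\]
Hence $\int\tr M_1\le(1+1/\eta)T_k(D)\sum_i\tr Q_i$. The field $W_\tau$ takes its values among the finitely many spaces $R(Q_I)$. Apply Theorem \ref{thm:upper} with $(1+\eta)D$ and $\eta$, and note that $(1+\eta)^2\le1+\eps$.
\end{proof}

For a scalar-valued kernel, $\mu(W_\tau)$ is the distribution function of the spectral density. So a separable kernel needs as many centers as one scalar-valued kernel whose spectral density has the distribution function $\mu(W_\tau)$.

We can also compare $k$ with its own scalar factors. Define the \emph{coupling factor}
\[
 \rho:=\max\Big\{\sum_{I\neq\emptyset}z_I\frac{\dim(R(Q_I)\cap U)}{\dim U}\;\Big|\;U\ne\{0\},\ z_I\ge0,\ \sum_{I\ni i}z_I\le1\text{ for all }i\Big\}.
\]

\begin{corollary}[Sharp oversampling factor]\label{cor:rho}
For $\eps\in(0,1)$ and $D>0$,
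\[
 \Gu\big(k,(1+\eps)\rho D\big)\le C\sum_{i=1}^p\Gl(k_i,D),
\]
where $C$ depends only on $\eps$ and the $Q_i$. For any given matrices, this inequality fails for some scalar-valued kernels if $(1+\eps)\rho$ is replaced by a number smaller than $\rho$. We have $\rho\ge1$, with equality if and only if the decomposition is uncoupled.
\end{corollary}

\begin{proof}
Use weights proportional to $|\{\xi\mid I_\tau(\xi)=I\}|$ in the definition of $\rho$. This gives $\mu(W_\tau)\le\rho\max_i|\{\phi_i>\tau\}|$, and hence $T_k(\rho D)\le\rho\sum_iT_{k_i}(D)$. Now apply Theorem \ref{thm:main} to $k$ and to each $k_i$.

For sharpness take optimal weights $z_I$ and disjoint bounded symmetric sets $S_I$ with $|S_I|=z_I$. Put $\phi_i:=\sum_{I\ni i}1_{S_I}$. By Theorem \ref{thm:main}, $\Gu(k_i,D)=0$ for every $D>1$, whereas $\Gl(k,D')>0$ for every $D'<\rho$.

Weight one on each singleton and $U=R(\sum_iQ_i)$ give $\rho\ge\sum_i\rank Q_i/\rank\sum_iQ_i\ge1$. So $\rho=1$ implies that the decomposition is uncoupled. Conversely, let the sum of the $R(Q_i)$ be direct. Let $u_i$ be the dimension of the image of $U\cap R(Q_1+\dots+Q_i)$ under the coordinate projection onto $R(Q_i)$. Then $\sum_iu_i\le\dim U$. Filtering $R(Q_I)\cap U$ in the same way gives $\dim(R(Q_I)\cap U)\le\sum_{i\in I}u_i$. Therefore $\rho\le1$.
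\end{proof}

\subsection{Periodic kernels}

On the torus there is no boundary, and no limit is needed. Let $k_i(x,y)=\sum_{\xi\in\Z^d}\phi_i(\xi)e(\xi\cdot(x-y))$ with summable $\phi_i\ge0$. Define $\mu$ and $T_k$ as before, with the counting measure on $\Z^d$. Let $G_{\mathrm{per}}(k,n)$ be the infimum of $\sup_{x\in\T^d}\|P_X^k(x)\|$ over all $X\subset\T^d$ with $\#X\le n$.

\begin{theorem}[Periodic separable kernels]\label{thm:periodic}
For $\eps\in(0,1)$ there are $c,C,\kappa>0$, depending only on $\eps$ and the $Q_i$, with the following properties. For every $n\ge1$ we have $G_{\mathrm{per}}(k,n)\ge c\,T_k(n)$. If $\kappa n\ge1$ and every $\xi$ with $\max_i\phi_i(\xi)>T_k(n)/n$ satisfies $\|\xi\|_\infty\le\kappa n$, then
\[
 G_{\mathrm{per}}(k,(1+\eps)n)\le C\,T_k(n).
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:lower} and the proof of Theorem \ref{thm:main} carry over with $\T^d$ in place of $\Omega_t$ and with $D=n$. It remains to justify Lemma \ref{lem:design} a) and Theorem \ref{thm:upper} for $W=W_\tau$ and $u=(1+\eps/3)n$. Since $\tau\ge T_k(n)/n$, the spectrum of this field lies in $[-\kappa n,\kappa n]^d$.

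Instead of dilating, give each frequency the mass $1/u$. Take $v_0$ as in Step 4 of the proof of Lemma \ref{lem:design} and put $\kappa:=v_0/5$. By Bertrand's postulate there is a prime $q$ with $v:=q/u\in[v_0/2,v_0]$. As $q>2\kappa n$, the elements of the spectrum are distinct modulo $q$. For $z\in\{0,\dots,q-1\}^d$ we use the points $jz/q$, $0\le j<q$, in place of $L$. The cosets of $L^*$ are replaced by the classes $\{\xi\mid\xi\cdot z\equiv a\bmod q\}$, and \eqref{eq:poisson} by the discrete Fourier transform. For uniformly random $z$, two distinct elements of the spectrum lie in the same class with probability $1/q$. So for $\tilde g_i(a):=v\sum_{\xi\cdot z\equiv a}g_i(\xi)$,
\[
 \mathbb E\,\frac1q\sum_{a=0}^{q-1}\Big|\tilde g_i(a)-\frac1u\sum_\xi g_i(\xi)\Big|^2=\frac{q-1}{u^2}\sum_\xi g_i(\xi)^2\le\frac vu\sum_\xi g_i(\xi)^2 .
\]
Thus the bound in \eqref{eq:variance} holds for some $z$. The rest of that proof is unchanged, with shifts uniform in $\T^d$.

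We obtain a set $X_0$ of at most $qN$ points for which \eqref{eq:good} holds, with $\#K\le\delta u$. The vectors $1_K\psi_{x,\alpha}$ now lie in a space of dimension at most $m\#K$. Lemma \ref{lem:select} adds at most $2m\delta u$ centers and gives the bound $4C_2^2\theta^2$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Example 1: anisotropic Gaussians}

Let $k_i(x,y)=\exp(-\pi^2(x-y)^TA_i^{-1}(x-y))$ with positive definite matrices $A_i$. After absorbing constants into the $Q_i$ we have $\phi_i(\xi)=\exp(-\xi^TA_i\xi)$. Let $\mu_*$ be the slope of the field
\[
 W_*(\xi):=\sum_{i:\ \xi^TA_i\xi<1}R(Q_i).
\]
By dilation, $\mu(W_{e^{-s}})=\mu_*s^{d/2}$ for $s>0$. Hence $T_k(D)=\int_0^\infty(\mu_*s^{d/2}-D)_+e^{-s}ds$. Since $\eps$ is arbitrary in Theorem \ref{thm:main}, we obtain
\[
 \lim_{D\to\infty}\frac{\log\Gl(k,D)}{D^{2/d}}=\lim_{D\to\infty}\frac{\log\Gu(k,D)}{D^{2/d}}=-\mu_*^{-2/d}.
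\]
For the periodized kernel, counting lattice points gives $\mu(W_{e^{-s}})=(\mu_*+o(1))s^{d/2}$. The frequencies in the hypothesis of Theorem \ref{thm:periodic} then have size $O(n^{1/d})$. So for $d\ge2$,
\begin{equation}\label{eq:gauss}
 G_{\mathrm{per}}(k,n)=\exp\big(-(1+o(1))(n/\mu_*)^{2/d}\big)\qquad\text{as }n\to\infty.
\end{equation}

For instance, let $d=m=2$ and
\[
 Q_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad Q_2=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad Q_3=\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
Let the three ellipses $\{\xi^TA_i\xi<1\}$ have area one. Make them thin and differently oriented, so that the set covered more than once has a small area $\gamma\le1/2$. Then $h_{W_*}(U)\le1+\gamma$ for every line $U$, and $3-\gamma\le h_{W_*}(\C^2)\le3$. Hence $(3-\gamma)/2\le\mu_*\le3/2$.

By \eqref{eq:gauss}, the optimal squared error on the torus is $e^{-(1+o(1))n}$ for each scalar factor. For the coupled kernel the exponent is close to $-2n/3$. Now consider a method which recovers a component $\alpha^Tf$, $\alpha\ne0$, from $n$ values of this component alone. Its worst-case error is at least the power-function of $\alpha^Tk\alpha$. This kernel contains at least two of the Gaussians, so its slope is at least $2-\gamma$, and the exponent is at best about $-n/2$. Thus the coupled kernel is exponentially better than every componentwise method in every basis, even if each component has its own optimal centers.

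\subsection{Example 2: derivative data}

Let $S\subset\R^d$ be bounded and measurable. Let $\pi_1=1,\pi_2,\dots,\pi_m$ be linearly independent polynomials. The map $g\mapsto(\pi_j(\partial)g)_j$ is an isomorphism from the scalar-valued $L^2$ functions with spectrum in $S$ onto $PW_W$, where $W(\xi)$ is spanned by $(\pi_j(2\pi i\xi))_j$ for $\xi\in S$. A proper subspace contains this vector only on a null set. By Theorem \ref{thm:density}, the critical density of shared centers is $|S|/m$, both for sampling and for interpolation. For values and gradients it is $|S|/(d+1)$, whatever the shape of $S$.

\subsection{Example 3: a divergence-free kernel}

Let $m=d\ge2$ and $M(\xi)=e^{-\|\xi\|^2}(\|\xi\|^2I_d-\xi\xi^T)$. Put $W^r(\xi):=\xi^\perp$ for $\|\xi\|<r$ and $W^r(\xi):=\{0\}$ otherwise. For $U\ne\{0\}$ we have $\dim(\xi^\perp\cap U)=\dim U-1$ almost everywhere. Hence $\mu(W^r)=\frac{d-1}d\omega_dr^d$, where $\omega_d$ is the volume of the unit ball.

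The fields $W^r$ are dilates of each other. So Theorem \ref{thm:upper}, with $D=\mu(W^r)$ and $M_1=1_{\{\|\xi\|\ge r\}}M$, has a constant independent of $r$. Conversely, $M(\xi)$ dominates $e^{-r^2}$ times the projection onto $\xi^\perp$ for $1<\|\xi\|<r$, so Lemma \ref{lem:lower} applies. Together these give
\[
 \log\Gl(k,D)\sim\log\Gu(k,D)\sim-\Big(\frac d{d-1}\cdot\frac D{\omega_d}\Big)^{2/d}\qquad\text{as }D\to\infty .
\]
Compared with the scalar Gaussian, the divergence constraint saves asymptotically the fraction $1/d$ of the centers.

\section{Conclusion}

For translation invariant separable kernels with spectral densities, the slopes $\mu(W_\tau)$ determine the optimal power-function on large cubes, up to a constant and a factor $1+\eps$ in the number of centers. The uncoupled decompositions are exactly those with coupling factor one. For bounded spectra, the slope is also the critical density for stable sampling with shared centers.

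Our centers come from an existence proof, and the constants are not explicit. We have not determined the optimal error in each separate direction. We also do not know whether the restriction on the frequencies in Theorem \ref{thm:periodic} can be removed, or whether Theorem \ref{thm:density} extends to unbounded spectra.

\appendix
\section{Appendix}

The first lemma is Landau's theorem \cite{Landau} in vector-valued form, compare \cite{VB}. The proof follows the method of \cite{NO}.

\begin{lemma}[Necessary densities]\label{lem:landau}
Let $W$ be a subspace field and $H:=h_W(\C^m)$. Let the points $x_\lambda$, counted with multiplicity, have finite upper density, and let the vectors $\alpha_\lambda$ be bounded. If the functions $g_\lambda:=k_W(\cdot,x_\lambda)\alpha_\lambda$ form a frame of $PW_W$, the lower density of the points is at least $H$. If they form a Riesz sequence, the upper density is at most $H$.
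\end{lemma}

\begin{proof}
In both cases $(g_\lambda)$ is a frame of its closed span $\cN$. Let $(g'_\lambda)$ be the canonical dual frame and $a_\lambda(x):=g_\lambda(x)^*g'_\lambda(x)$. Then $\sum_\lambda a_\lambda(x)$ is the trace of the reproducing kernel of $\cN$ at $(x,x)$. In the first case this trace equals $H$, and $0\le\int a_\lambda\le1$. In the second case it is at most $H$, and $\int a_\lambda=1$. It therefore suffices to show, uniformly over cubes $\Omega$ of side $t$, that
\[
 \sum_{x_\lambda\notin\Omega}\int_\Omega|a_\lambda|+\sum_{x_\lambda\in\Omega}\int_{\Omega^c}|a_\lambda|=o(t^d).
\]
The same expression with $\|g'_\lambda(x)\|^2$ in place of $|a_\lambda(x)|$ is $O(t^d)$, because $(g'_\lambda)$ is a Bessel sequence. With $\|g_\lambda(x)\|^2$ it is at most a constant times
\[
 \int\|k_W(z,0)\|^2\,\#\{\lambda\mid x_\lambda\in\Omega\,\triangle\,(\Omega-z)\}\,dz .
\]
This is $o(t^d)$ by dominated convergence. The Cauchy--Schwarz inequality finishes the proof.
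\end{proof}

The second lemma goes back to Nitzan, Olevskii and Ulanovskii \cite{NOU} and rests on \cite{MSS}. We use the following theorem of Freeman and Speegle \cite{FS}. There are absolute constants $c_3,C_3>0$ such that every tight frame of a separable Hilbert space, with frame bound greater than one and vectors of norm at most one, can be partitioned into frames with the bounds $c_3$ and $C_3$.

\begin{lemma}[Small spectra]\label{lem:small}
There is an absolute constant $C_0$ with the following property. If $\delta>0$ and $E\subset\T^d$ is measurable with $|E|\le\delta$, then there is a set $\Lambda\subset\Z^d$ with $D^+(\Lambda)\le C_0\delta$ whose exponentials form a frame of $L^2(E)$. The same holds for bounded measurable $E\subset\R^d$, with $\Lambda\subset\R^d$.
\end{lemma}

\begin{proof}
For $\delta\ge1/2$ take $\Lambda=\Z^d$. Otherwise add a cube of measure $\delta$ to $E$, and let $\theta\le2\delta<1$ be the new measure. The functions $\theta^{-1/2}e(\lambda\cdot\xi)$, $\lambda\in\Z^d$, are unit vectors of $L^2(E)$ and form a tight frame with bound $1/\theta$. Let $\Lambda$ be one class of the partition. Take a unit vector $g$ supported in the cube. The upper frame bound, applied to its modulations, gives $\sum_{\lambda\in\Lambda}|\hat g(\lambda-x)|^2\le C_3\theta$ for every $x\in\Z^d$. Summing over $x$ in a large cube yields $D^+(\Lambda)\le C_3\theta$. The statement on $\R^d$ follows by dilating $E$ into a unit cube.
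\end{proof}

The last lemma selects points by maximizing a Gram determinant. Neumayer and Ullrich \cite{NU} use such designs to compare sampling widths with Gelfand widths.

\begin{lemma}[Selection of centers]\label{lem:select}
Let $\mathcal K$ be a compact subset of a Hilbert space which lies within distance $\eta$ of a subspace of dimension $n$. Then $\mathcal K$ lies within distance $2\eta$ of the span of at most $2n$ of its own elements.
\end{lemma}

\begin{proof}
We may assume that $n\ge1$ and that $\mathcal K$ spans a space of dimension at least $2n$. Choose $v_1,\dots,v_{2n-1}\in\mathcal K$ with maximal Gram determinant. Let $v_{2n}\in\mathcal K$ have distance $r>0$ from their span, and let $\Gamma$ be the Gram matrix of all $2n$ vectors. By Cramer's rule and maximality, $(\Gamma^{-1})_{jj}\le(\Gamma^{-1})_{2n,2n}=r^{-2}$ for all $j$. The matrix $\Gamma$ is the sum of two positive semi-definite matrices, one of rank at most $n$ and one of trace at most $2n\eta^2$. So its $n$ smallest eigenvalues sum to at most $2n\eta^2$. The Cauchy--Schwarz inequality gives $2nr^{-2}\ge\tr\Gamma^{-1}\ge n^2/(2n\eta^2)$, that is, $r\le2\eta$.
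\end{proof}

\end{document}
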